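# A One-Tour Proof of the Nonmyopic Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing system with a limited travel budget must decide how to divide that budget among timesteps. Meliou, Krause, Guestrin, & Hellerstein (2007) do this greedily, calling an $\alpha$-approximate planner for single timesteps. Their main theorem guarantees a fraction $\frac12(1-e^{-1/\alpha})$ of the optimal reward, less a term for evaluation errors. We prove this theorem by comparing the algorithm with just one tour of the optimal plan. The proof is a single telescoping sum, and it has no recurrence to solve. It keeps the original error term and gives the slightly larger fraction $1/(2\alpha+1)$.

## Introduction

When a robot or a sensor network monitors a changing environment, a measurement taken now also helps to predict later states. It therefore pays to plan the data gathering tours of all timesteps together. Meliou *et al.* (2007) reduce this task to planning for one timestep at a time. Their *nonmyopic greedy* algorithm keeps buying the tour with the best gain per unit cost, and then compares the resulting plan with one tour that may use the whole budget.

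The guarantee for this algorithm is their Theorem 2. The usual route to such a bound tracks the distance from the optimum through every iteration, solves the resulting recurrence, and accounts for a final choice that overflows the budget. In this paper we wait until the greedy loop has ended, and look only at the optimal tour with the largest *remaining* gain per unit cost. Our contributions are:

- A short, self-contained proof of the guarantee, for every approximation factor $\alpha\ge1$ and every evaluation error $\varepsilon\ge0$.
- The stronger factor $1/(2\alpha+1)$ for the same algorithm.

## The Budgeted Planning Problem

Let $\mathcal V$ be a finite set of location-time pairs, with timesteps $1,\dots,T$, and let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be monotone and submodular. A *tour* $X$ is a closed walk from the base station within one timestep, and has a cost $c(X)>0$. The algorithm enumerates integer budgets, so costs are measured in integer units. We write $c_{min}$ for the least cost of a tour.

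A *plan* is a collection of tours. Its cost is the sum of their costs, and its reward is the value of $f$ on the nodes they visit. Tours in the same timestep can be joined at the base station. Given a budget $B\ge c_{min}$, let $OPT$ be a nonempty plan of maximum reward among those of cost at most $B$. Let $L=c(OPT)$, and let $w$ be the number of tours in $OPT$.

The *gain* of $X$ given $\mathcal S$ is $f(X\mid\mathcal S)=f(\mathcal S\cup X)-f(\mathcal S)$. Since $f$ is monotone and submodular, gains do not increase as $\mathcal S$ grows. Adding the tours of $OPT$ to $\mathcal S$ one at a time thus gives

$$f(OPT)\le f(\mathcal S)+\sum_{Y\in OPT}f(Y\mid\mathcal S).\tag{1}$$

The algorithm sees gains through nonnegative estimates $\hat f(X\mid\mathcal S)$ with absolute error at most $\varepsilon$, as in Krause & Guestrin (2005). Exact evaluation is the case $\varepsilon=0$.

It also has a black box for the submodular orienteering problem, with approximation factor $\alpha\ge1$. If timestep $t$ has a tour of cost at most $b$, then $SOP(b,t,\mathcal S)$ returns such a tour $Z$, and $\alpha\hat f(Z\mid\mathcal S)\ge\hat f(Y\mid\mathcal S)$ for every such tour $Y$. Otherwise it returns nothing.

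## Nonmyopic Greedy Algorithm

Algorithm 1 restates Algorithm 2 of Meliou *et al.* (2007).

**Algorithm 1** $NonmyopicGreedy(B,T)$

1. Set $\mathcal A_1=\emptyset$.
2. While some tour costs at most $B-c(\mathcal A_1)$:
   - call $SOP(b,t,\mathcal A_1)$ for all $t$ and all $b=1,\dots,B-c(\mathcal A_1)$;
   - add to $\mathcal A_1$ a returned tour $X$ that maximizes $\hat f(X\mid\mathcal A_1)/c(X)$.
3. Call $SOP(B,t,\mathcal A_1)$ for all $t$, and let $\mathcal A_2$ be a returned tour that maximizes $\hat f(\,\cdot\mid\mathcal A_1)$.
4. Return the plan $P\in\{\mathcal A_1,\mathcal A_2\}$ of larger reward.

Step 3 follows the text of Meliou *et al.*, which defines $\mathcal A_2$ as the best full-budget tour given $\mathcal A_1$. Their pseudocode also divides by a cost at this step. The division has no effect if that cost is the allotted budget $B$. It cannot be the length actually traveled, since their theorem would then be false (see the remark after the proofs).

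### The Approximation Guarantee

The idea is easiest to see for $\varepsilon=0$. Let $Y$ be the tour of $OPT$ with the largest gain per unit cost given the *final* plan $\mathcal A_1$, and call this rate $\rho$. The reward that $\mathcal A_1$ misses is at most $\rho L$.

Until the loop has spent more than $L-c(Y)$, it can still afford $Y$, so it earns at least $\rho/\alpha$ per unit cost. Step 3 can afford $Y$ as well, so it earns at least $\rho\,c(Y)/\alpha$. Hence

$$f(OPT)-f(\mathcal A_1)\;\le\;\rho\,\bigl(L-c(Y)\bigr)+\rho\,c(Y)\;\le\;\alpha f(\mathcal A_1)+\alpha f(\mathcal A_2).$$

Carrying $\varepsilon$ through this line gives the full result.

**Theorem 1** *Let $\beta=\alpha L/c_{min}+w$. Algorithm 1 returns a plan $P$ of cost at most $B$ with*

$$f(P)\;\ge\;\frac{f(OPT)}{2\alpha+1}-\frac12\beta\varepsilon\;\ge\;\frac12\Bigl(1-\frac1{e^{1/\alpha}}\Bigr)f(OPT)-\frac12\beta\varepsilon .$$

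The last expression is the bound in Theorem 2 of Meliou *et al.*, with the same $\beta$. They apply it with $\varepsilon=0$ and $\alpha=\log n$, for the black box of Chekuri & Pál (2005) on $n$ locations. Their factor $\frac{1-e^{-1}}{2\log n}$ for that case also follows, because $\frac1{2\alpha+1}\ge\frac1{3\alpha}>\frac{1-e^{-1}}{2\alpha}$.

### Meeting the Accuracy Constraints

Meliou *et al.* use the budgeted algorithm to meet per-timestep requirements $f_t\ge k_t$ at low cost, where each $f_t$ is nonnegative, monotone and submodular. They take $f=\sum_t\min(f_t,k_t)$ and $k=\sum_tk_t$, so that a plan meets all requirements exactly when its reward is $k$.

Suppose a routine solves the budgeted problem within a factor $\gamma>1$. Their scheme builds a plan $\mathcal S$ in rounds. A round runs the routine on $f(\,\cdot\mid\mathcal S)$ with budgets $1,2,4,\dots$, and adds the first answer that gains at least $(k-f(\mathcal S))/\gamma$. We include their analysis of this scheme (their Theorem 1) for completeness, and claim no simplification of it.

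**Theorem 2** *Suppose that reward $k$ is attainable at cost $B^*\ge1$, and let $0<\delta<1$. Within $N=\lceil\log\delta/\log(1-1/\gamma)\rceil$ rounds, using only budgets below $2B^*$, the scheme reaches reward at least $(1-\delta)k$ at total cost at most $2NB^*$. For $\varepsilon=0$, Algorithm 1 serves as the routine with $\gamma=2\alpha+1$.*

## Related Work

Comparing a cost-benefit greedy solution with a single item goes back to Wolsey (1982). The factor $\frac12(1-1/e)$ appears in Khuller, Moss, & Naor (1999) for coverage, and in Krause & Guestrin (2005) for submodular functions with evaluation errors. Meliou *et al.* (2007) extend that proof to an approximate black box, using a per-step lemma, an inductive product bound, and an optimization of the product. Cellinese *et al.* (2018) obtain the same factor in the same way for a related problem.

The shortest versions of this argument that we know use $1-x\le e^{-x}$ in place of the optimization (Tang *et al.* 2021, Lemma 3.1; Baliga, Xie, & Byju 2026, Proposition 7). These papers assume exact selection, and in that case they reach better constants than our $1/3$. They still unroll a recurrence and treat the first rejected item separately.

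Our proof needs neither step, and its errors simply add up. Avoiding the rejected item matters here, because the loop of Algorithm 1 never generates one. The original proof identifies the overflowing tour with the second candidate, although that candidate comes from separate approximate calls. We use only tours that the algorithm computes.

Arguments without a recurrence also have a history, on which we draw. Measuring optimal elements against the final greedy set is the method of Fisher, Nemhauser, & Wolsey (1978) for matroids. With approximate selection it leads to factors such as $1/(\alpha+1)$ (Goundan & Schulz 2007; Singh *et al.* 2007). Leskovec *et al.* (2007) bound the optimum from above using gains per unit cost at the final set. Yaroslavtsev, Zhou, & Avdiukhin (2020) follow the greedy run until the costliest optimal item stops fitting, and Feldman, Nutov, & Shoham (2020, Theorem 7) give a telescoping form of that argument. Those two proofs concern a different algorithm, which tries to augment every greedy prefix.

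The closest earlier result is Lemma 2 of Amanatidis *et al.* (2020). With their sampling switched off, it yields the factor $1/3$ for a monotone reward, exact selection and the best single item. They also treat lazy, nearly exact selection. Their proof maintains a fractional mixture of the greedy and optimal solutions, evicts optimal items in order of cost, and charges the evicted pieces to greedy steps. Choosing the one tour with the best final rate removes this construction. We combine that choice with the observation that the resulting linear bound implies the exponential one for every $\alpha$.

## Conclusions

One optimal tour is enough to certify the nonmyopic greedy algorithm. Its final gain per unit cost bounds the missing reward from above, and bounds the rewards of both candidate plans from below. This gives the guarantee of Meliou *et al.* (2007), including its error term, with a slightly better factor.

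## References

Amanatidis, G.; Fusco, F.; Lazos, P.; Leonardi, S.; and Reiffenhäuser, R. 2020. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. arXiv:2007.05014.

Baliga, K.; Xie, A.; and Byju, A. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

Cellinese, F.; D'Angelo, G.; Monaco, G.; and Velaj, Y. 2018. Generalized budgeted submodular set function maximization. In *MFCS*.

Chekuri, C., and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

Feldman, M.; Nutov, Z.; and Shoham, E. 2020. Practical budgeted submodular maximization. arXiv:2007.04937.

Fisher, M.; Nemhauser, G.; and Wolsey, L. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Goundan, P., and Schulz, A. 2007. Revisiting the greedy approach to submodular set function maximization. Working paper, MIT.

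Khuller, S.; Moss, A.; and Naor, J. 1999. The budgeted maximum coverage problem. *Information Processing Letters* 70(1).

Krause, A., and Guestrin, C. 2005. A note on the budgeted maximization of submodular functions. Technical Report CMU-CALD-05-103.

Leskovec, J.; Krause, A.; Guestrin, C.; Faloutsos, C.; VanBriesen, J.; and Glance, N. 2007. Cost-effective outbreak detection in networks. In *KDD*.

Meliou, A.; Krause, A.; Guestrin, C.; and Hellerstein, J. M. 2007. Nonmyopic informative path planning in spatio-temporal models. In *AAAI*.

Singh, A.; Krause, A.; Guestrin, C.; Kaiser, W.; and Batalin, M. 2007. Efficient planning of informative paths for multiple robots. In *IJCAI*.

Tang, J.; Tang, X.; Lim, A.; Han, K.; Li, C.; and Yuan, J. 2021. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.* 5(1).

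Wolsey, L. 1982. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research* 7(3).

Yaroslavtsev, G.; Zhou, S.; and Avdiukhin, D. 2020. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*.

## Proofs

**Proof of Theorem 1.** Both candidates cost at most $B$ by construction. With $\mathcal A_1$ the final greedy plan, choose $Y\in OPT$ to maximize

$$\rho=\frac{f(Y\mid\mathcal A_1)-\varepsilon}{c(Y)},$$

and let $t$ be its timestep. By (1),

$$f(OPT)\le f(\mathcal A_1)+w\varepsilon+\rho L.\tag{2}$$

We may assume $\rho>0$, since otherwise (2) already implies (5) below. Gains do not increase, so $\hat f(Y\mid\mathcal S)\ge\rho\,c(Y)$ for every $\mathcal S\subseteq\mathcal A_1$.

As long as the current plan $\mathcal S$ costs at most $L-c(Y)$, the tour $Y$ fits in the remaining budget. The loop therefore continues, and one of its calls is $SOP(c(Y),t,\mathcal S)$. That call returns a tour of cost at most $c(Y)$ and estimated gain at least $\rho\,c(Y)/\alpha$. The selected tour $X$ has at least as good a ratio, so

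$$\rho\,c(X)\le\alpha\hat f(X\mid\mathcal S)\le\alpha f(X\mid\mathcal S)+\alpha\varepsilon .$$

Sum over these iterations. Their costs total more than $L-c(Y)$, and their gains telescope to at most $f(\mathcal A_1)$. There are at most $L/c_{min}$ of them, since all but the last together cost at most $L-c(Y)\le L-c_{min}$. Thus

$$\rho\,\bigl(L-c(Y)\bigr)\le\alpha f(\mathcal A_1)+\alpha\varepsilon L/c_{min}.\tag{3}$$

The tour $Y$ is also feasible for the call $SOP(B,t,\mathcal A_1)$ in Step 3, so

$$\rho\,c(Y)\le\alpha\hat f(\mathcal A_2\mid\mathcal A_1)\le\alpha f(\mathcal A_2)+\alpha\varepsilon.\tag{4}$$

Substituting the sum of (3) and (4) into (2) gives

$$f(OPT)\le(2\alpha+1)f(P)+(\beta+\alpha)\varepsilon.\tag{5}$$

It remains to compare constants. As $\beta\ge2$ and $\alpha\ge1$, we have $\alpha\le(\alpha-\frac12)\beta$, that is, $\beta+\alpha\le\frac12(2\alpha+1)\beta$. Dividing (5) by $2\alpha+1$ gives the first inequality of the theorem. The second follows from $\tanh u<u$ for $u>0$:

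$$\frac{2}{1-e^{-1/\alpha}}=1+\coth\frac1{2\alpha}>1+2\alpha.\qquad\blacksquare$$

**Proof of Theorem 2** (after Meliou *et al.*). Given any $\mathcal S$, the plan of cost $B^*$ and reward $k$ has gain $k-f(\mathcal S)$. A round therefore ends no later than the first power of two that is at least $B^*$, and this budget is below $2B^*$. Each round multiplies the deficit $k-f(\mathcal S)$ by at most $1-1/\gamma$, and $(1-1/\gamma)^N\le\delta$. The last claim is Theorem 1 applied to the monotone submodular function $f(\,\cdot\mid\mathcal S)$. $\blacksquare$

**Remark on Step 3.** This remark is not used in the proofs. Step 3 could equally rank its candidates by the reward $f(X)$. The two ends of (4) are then related through the answer $Z$ for timestep $t$, since $\hat f(Z\mid\mathcal A_1)\le f(Z)+\varepsilon\le f(\mathcal A_2)+\varepsilon$.

Ranking by gain or reward *per unit of actual length*, however, breaks even the original bound. Take $B=\alpha=10$, $\varepsilon=0$ and additive rewards. Let each timestep be a star around the base station, with the following leaves.

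| Timestep | Leaves (round-trip cost, reward) | Leaf returned by the black box |
|---|---|---|
| 1 | $(10,800)$, $(10,80)$ | the second |
| 2 | $(1,9)$ | the only one |
| 3 | $(1,9)$, $(1,1)$ | the second in Step 2, the first in Step 3 |
| each of 4 to 12 | $(1,2)$ | the only one |

Every answer is within a factor $10$ of the best. The loop collects $9+9\cdot2=27$. A ratio rule in Step 3 prefers a leaf $(1,9)$ to the leaf $(10,80)$, so the output has reward $27$. The claimed bound is $\frac12(1-e^{-1/10})\cdot800>38$. Algorithm 1 returns reward $80$ on this instance.
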